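\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pbb}{\mathcal{P}}
\newcommand{\dkm}{d_{\mathrm{KR}}}
\newcommand{\muhat}{\hat\mu}
\newcommand{\KMEk}{\Pi_k}
\newcommand{\KMEhat}{\hat{\Pi}_k}
\newcommand{\MMDk}{\gamma_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{\mathbb{N}_+}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Subsequential mean field limits for uniformly Lipschitz discrete-time systems via distances to graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field limits describe a large multiagent system by the evolution of a single probability distribution. Fiedler, Herty and Trimpe showed that discrete-time transition functions have such a limit along a subsequence if they are uniformly Lipschitz with respect to the mean embedding of a bounded, measurable, characteristic kernel, and if the input set and the set of embeddings are compact. Their proof combines Kirszbraun's theorem, projection onto a convex set and the vector-valued Arzel\`a--Ascoli theorem. We give a simpler proof of the full result, with the same Lipschitz constant, from the scalar Arzel\`a--Ascoli theorem and an elementary approximation lemma. Since the argument is metric, it also covers uniformly Lipschitz feedback maps into nonconvex compact sets, and the Wasserstein distance over compact state spaces.
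\end{abstract}

\section{Introduction}\label{sec:introduction}
When a multiagent system (MAS) has many members, it is often easier to model and control their distribution than their individual states. This step is justified by the mean field limit (MFL), in which the number $M$ of agents tends to infinity, see \cite{golse} for the continuous-time theory. In discrete time, the basic question is whether the transition functions of the $M$-agent systems approach a map on probability distributions.

For bounded real-valued functions with a common modulus of continuity over a compact state space, a subsequential MFL exists by a theorem of Lions, cf.\ \cite[Theorem~1.7.5]{golse}, \cite[Theorem~1.12]{bertucci}, and \cite[Proposition~2.1]{fhtLearning} for a version with parameters. The standard proof extends each function from empirical measures to all probability measures by McShane's formula \cite{mcshane}, and then extracts a convergent subsequence. Transition functions are not real-valued, so the formula does not apply to them. Fiedler, Herty and Trimpe \cite[Theorem~3.1]{fht} resolved this by moving to a Hilbert space through kernel mean embeddings (KMEs). There they extend each transition function by Kirszbraun's theorem, project the extension back onto the convex set of embeddings, and apply the Arzel\`a--Ascoli theorem to the resulting maps. We know of no other published proof of their result.

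Our contribution (in Section~\ref{sec:mfl}) is a proof in which no transition function is extended. We pass to the limit in the \emph{distance to the graph} of the transition function, which is real-valued and defined everywhere from the start. The zeros of the limit define the MFL, and one triangle inequality yields both its Lipschitz constant and the uniform convergence. The two ingredients, an approximation lemma and the scalar Arzel\`a--Ascoli theorem, are given in Section~\ref{sec:prelims}. In Section~\ref{sec:dtds}, the same argument is applied, without any kernel, to systems on compact spaces that are uniformly Lipschitz in the Wasserstein distance.

The underlying ideas are classical. Compactness of families of functions is studied through their graphs in \cite{beer}, and convergence of sets and graphs through distance functions in \cite[Chp~4, 5]{rw}. The approximation lemma is the greedy form of Maurey's argument \cite{pisier,jones}, known for KMEs as kernel herding \cite{herding}. The metric statement behind our proof (Proposition~\ref{prop:metric}) is a form of the known Arzel\`a--Ascoli theorem for maps between converging spaces, cf.\ \cite{gp} and \cite[Lemma~5.6]{bh}. We do not claim it as new, but we prove it instead of citing it, since it carries the main work.

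\section{Preliminaries}\label{sec:prelims}
\emph{Probability measures}
Throughout, $(X,d_X)$ is a nonempty metric space and $\Pbb(X)$ is its set of Borel probability measures. A configuration $\vec x=(x_1,\ldots,x_M)\in X^M$, $M\in\Np$, has the empirical measure $\muhat[\vec x]=\frac1M\sum_{m=1}^M\delta_{x_m}$. Input sets are assumed to be nonempty, since otherwise there is nothing to prove.

\emph{KME and MMD}
Let $k$ be a bounded, measurable kernel on $X$ with reproducing kernel Hilbert space $(H_k,\langle\cdot,\cdot\rangle_k)$, cf.\ \cite[Chp~4]{sc}. The KME of $\mu\in\Pbb(X)$ is the mean $\KMEk(\mu)\in H_k$ of $x\mapsto k(\cdot,x)$ under $\mu$. It is characterized by
\begin{equation}\label{eq:kme}
 \langle s,\KMEk(\mu)\rangle_k=\int_X\langle s,k(\cdot,x)\rangle_k\,\mathrm{d}\mu(x)
 \quad\forall s\in H_k.
\end{equation}
The kernel is called characteristic if $\KMEk$ is injective, and the maximum mean discrepancy (MMD) is $\MMDk(\mu,\nu)=\|\KMEk(\mu)-\KMEk(\nu)\|_k$. We abbreviate $K=\KMEk(\Pbb(X))$ and
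\[
 \KMEhat(\vec x)=\KMEk(\muhat[\vec x])=\frac1M\sum_{m=1}^M k(\cdot,x_m).
\]
The set $K$ contains every $k(\cdot,x)=\KMEk(\delta_x)$, and its diameter $D$ is finite because $k$ is bounded.

\begin{lemma}\label{lem:dense}
For all $g\in K$ and $M\in\Np$ there is $\vec x\in X^M$ with $\|\KMEhat(\vec x)-g\|_k\le D/\sqrt M$.
\end{lemma}
\begin{proof}
Let $g=\KMEk(\mu)$ and $s\in H_k$. By \eqref{eq:kme}, the function $x\mapsto\langle s,k(\cdot,x)-g\rangle_k$ has $\mu$-mean zero, so it is nonpositive at some $x\in X$. For this $x$,
\[
 \|s+k(\cdot,x)-g\|_k^2\le\|s\|_k^2+D^2.
\]
Starting from $s=0$ and repeating this step $M$ times gives $\|\sum_{m=1}^M(k(\cdot,x_m)-g)\|_k^2\le MD^2$. Now divide by $M^2$.
\end{proof}

\emph{Compactness}
The only theorem that the main proof quotes is the scalar Arzel\`a--Ascoli theorem, cf.\ \cite[Chp~2]{dudley}.
\begin{proposition}\label{prop:aa}
A uniformly bounded, equicontinuous sequence of real-valued functions on a compact metric space has a subsequence that converges uniformly to a continuous function.
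\end{proposition}

\section{Mean Field Limit Existence Results}\label{sec:mfl}
We first treat transition functions, and then obtain the result for feedback maps from the same argument.

\subsection{Systems with control input}
The following is the main theorem of \cite{fht}.

\begin{theorem}\label{thm:main}
Let $k$ be a bounded, measurable and characteristic kernel on $X$ for which $K=\KMEk(\Pbb(X))$ is compact, and let $U$ be a compact subset of a Hilbert space $H$. Suppose that $f_M:X^M\times U\to X^M$, $M\in\Np$, and $L\ge0$ satisfy
\begin{align}
 &\MMDk(\muhat[f_M(\vec x,u)],\muhat[f_M(\vec x',u')])\nonumber\\
 &\qquad\le L\big\|(\KMEhat(\vec x),u)-(\KMEhat(\vec x'),u')\big\|_{H_k\times H}\label{eq:lip}
\end{align}
for all $M\in\Np$, $\vec x,\vec x'\in X^M$ and $u,u'\in U$.

Then there are a subsequence $(f_{M_\ell})_\ell$ and an $L$-Lipschitz map $F:K\times U\to K$ with
\begin{equation}\label{eq:convF}
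 \lim_{\ell\to\infty}\sup_{\substack{\vec x\in X^{M_\ell}\\u\in U}}
 \big\|\KMEhat(f_{M_\ell}(\vec x,u))-F(\KMEhat(\vec x),u)\big\|_k=0,
\end{equation}
and $f(\mu,u)=\KMEk^{-1}(F(\KMEk(\mu),u))$ satisfies
\begin{equation}\label{eq:convf}
 \lim_{\ell\to\infty}\sup_{\substack{\vec x\in X^{M_\ell}\\u\in U}}
 \MMDk\big(\muhat[f_{M_\ell}(\vec x,u)],f(\muhat[\vec x],u)\big)=0.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{fht} it is also assumed that $\muhat[f_M(\vec x,u)]$ is invariant under permutations of $\vec x$. As in the scalar case \cite{fhtLearning}, this follows from the Lipschitz condition, and we do not use it.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Z=K\times U$ and $Y=K$, and write $d$ for the metric of either compact space. Let $\Gamma_M\subseteq Z\times Y$ be the embedded graph of $f_M$, that is, the set of all pairs
\[
 (a,b)=\big((\KMEhat(\vec x),u),\ \KMEhat(f_M(\vec x,u))\big)
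\]
with $\vec x\in X^M$ and $u\in U$. By \eqref{eq:lip} and Lemma~\ref{lem:dense}, respectively,
\begin{enumerate}
 \item[(A)] $d(b,b')\le L\,d(a,a')$ for all $(a,b),(a',b')\in\Gamma_M$;
 \item[(B)] $\lim_{M\to\infty}\inf_{(a,b)\in\Gamma_M}d(z,a)=0$ for all $z\in Z$.
\end{enumerate}
Define the weighted distance from $(z,y)\in Z\times Y$ to $\Gamma_M$ by
\begin{equation}\label{eq:r}
 r_M(z,y)=\inf_{(a,b)\in\Gamma_M}\big[L\,d(z,a)+d(y,b)\big].
\end{equation}
Let $(z,y),(z',y')\in Z\times Y$. For any $(a,b),(a',b')\in\Gamma_M$, the triangle inequality and (A) give
\begin{align*}
 d(y,y')&\le d(y,b)+L\,d(a,a')+d(b',y')\\
 &\le L\,d(z,z')+\big[L\,d(z,a)+d(y,b)\big]\\
 &\qquad+\big[L\,d(z',a')+d(y',b')\big].
\end{align*}
Taking the infimum of each bracket, we obtain
\begin{equation}\label{eq:key}
 d(y,y')\le L\,d(z,z')+r_M(z,y)+r_M(z',y').
\end{equation}

By \eqref{eq:r}, we have $0\le r_M\le L\diam Z+\diam Y$ and
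\[
 |r_M(z,y)-r_M(z',y')|\le L\,d(z,z')+d(y,y').
\]
Proposition~\ref{prop:aa} thus provides a subsequence and a continuous $r:Z\times Y\to\R$ with $\epsilon_\ell:=\|r_{M_\ell}-r\|_\infty\to0$. For each $z\in Z$, (B) shows that $\inf_y r_M(z,y)\to0$, so $\inf_y r(z,y)=0$. Since $Y$ is compact, this infimum is attained at a point $F(z)\in Y$. Hence
\[
 r_{M_\ell}(z,F(z))\le\epsilon_\ell\quad\text{for all }z\in Z\text{ and all }\ell.
\]

We now use \eqref{eq:key} twice, with $M=M_\ell$. First, the choice $y=F(z)$, $y'=F(z')$ gives
\[
 d(F(z),F(z'))\le L\,d(z,z')+2\epsilon_\ell,
\]
and letting $\ell\to\infty$ shows that $F$ is $L$-Lipschitz. Second, take $(z,y)=(a,b)\in\Gamma_{M_\ell}$, where $r_{M_\ell}$ vanishes, and $(z',y')=(a,F(a))$. This gives
\begin{equation}\label{eq:unif}
 \sup_{(a,b)\in\Gamma_{M_\ell}}d(b,F(a))\le\epsilon_\ell\to0,
\end{equation}
which is \eqref{eq:convF}. Finally, $\KMEk:\Pbb(X)\to K$ is bijective, so $f$ is well-defined, and \eqref{eq:convf} is \eqref{eq:convF} by the definition of $\MMDk$.
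\end{proof}

\begin{remark}
For fixed $y$, \eqref{eq:r} is McShane's formula, applied to the distance between $y$ and the successor state rather than to the successor state itself. Because $F(z)$ is found by minimizing over $K$, it lies in $K$ by construction. This is why Kirszbraun's theorem, the convexity of $K$ and the projection onto $K$ all drop out. The one ingredient that we add is Lemma~\ref{lem:dense}, whose qualitative form is also needed later in \cite[proof of Theorem~4.7]{fht}.
\end{remark}

From \eqref{eq:r} to \eqref{eq:unif}, we used only (A), (B) and the compactness of $Z$ and $Y$. We have therefore also proved the following.

\begin{proposition}\label{prop:metric}
Let $Z$ and $Y$ be compact metric spaces, $L\ge0$, and let the nonempty sets $\Gamma_M\subseteq Z\times Y$, $M\in\Np$, satisfy (A) and (B). Then there are a subsequence $(\Gamma_{M_\ell})_\ell$ and an $L$-Lipschitz map $F:Z\to Y$ with $\sup_{(a,b)\in\Gamma_{M_\ell}}d(b,F(a))\to0$.
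\end{proposition}

\subsection{Feedback maps}
In \cite[Theorem~3.3]{fht}, feedback maps take their values in a compact and convex subset of a Hilbert space. Compactness alone is enough.

\begin{theorem}\label{thm:feedback}
Let $k$ and $K$ be as in Theorem~\ref{thm:main}, and let $(C,d_C)$ be a compact metric space. Suppose that $g_M:X^M\to C$, $M\in\Np$, and $L\ge0$ satisfy
\[
 d_C(g_M(\vec x),g_M(\vec x'))\le L\,\MMDk(\muhat[\vec x],\muhat[\vec x'])
\]
for all $M\in\Np$ and $\vec x,\vec x'\in X^M$.

Then there are a subsequence $(g_{M_\ell})_\ell$ and an $L$-Lipschitz map $G:K\to C$ such that $g=G\circ\KMEk$ satisfies
\[
 \lim_{\ell\to\infty}\sup_{\vec x\in X^{M_\ell}}d_C\big(g_{M_\ell}(\vec x),g(\muhat[\vec x])\big)=0.
\]
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:metric} with $Z=K$, $Y=C$ and $\Gamma_M=\{(\KMEhat(\vec x),g_M(\vec x)):\vec x\in X^M\}$. Here (A) is the hypothesis, and (B) follows from Lemma~\ref{lem:dense}.
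\end{proof}

\section{Application to Discrete-Time Systems}\label{sec:dtds}
KMEs were introduced in \cite{fht} in order to make Kirszbraun's theorem available. Since we do not need that theorem, we can also work in the Wasserstein distance, as is customary for real-valued functions. We first fix the setting, and then derive the MFL of the dynamics and of their trajectories.

\subsection{Setup}
Let $(X,d_X)$ and $(U,d_U)$ be compact metric spaces, and let $\dkm$ be the Kantorovich--Rubinstein (1-Wasserstein) metric on $\Pbb(X)$. We use two standard facts from \cite[Chp~11]{dudley}. First, $(\Pbb(X),\dkm)$ is compact. Second, the empirical measures of an i.i.d.\ sequence with law $\mu\in\Pbb(X)$ converge almost surely to $\mu$ in $\dkm$. We give $\Pbb(X)\times U$ the sum of the two metrics.

Consider systems $\vec x_+=f_M(\vec x,u)$ with $f_M:X^M\times U\to X^M$, $M\in\Np$. Assume that there is $L\ge0$ with
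\begin{align}
 &\dkm(\muhat[f_M(\vec x,u)],\muhat[f_M(\vec x',u')])\nonumber\\
 &\qquad\le L\big(\dkm(\muhat[\vec x],\muhat[\vec x'])+d_U(u,u')\big)\label{eq:lipW}
\end{align}
for all $M\in\Np$, $\vec x,\vec x'\in X^M$ and $u,u'\in U$.

\subsection{Mean field limit of the dynamics}
\begin{proposition}\label{prop:wasserstein}
For compact $X$ and $U$, and under \eqref{eq:lipW}, there are a subsequence $(f_{M_\ell})_\ell$ and an $L$-Lipschitz map $f:\Pbb(X)\times U\to\Pbb(X)$ with
\[
 e_\ell:=\sup_{\substack{\vec x\in X^{M_\ell}\\u\in U}}
 \dkm\big(\muhat[f_{M_\ell}(\vec x,u)],f(\muhat[\vec x],u)\big)\to0.
\]
Moreover, let $\vec x(\cdot)$ and $\mu(\cdot)$ be trajectories of $f_{M_\ell}$ and $f$, driven by the same inputs, with $\mu(0)=\muhat[\vec x(0)]$. Then for all $N\in\Np$,
\[
 \dkm(\muhat[\vec x(N)],\mu(N))\le e_\ell\sum_{n=0}^{N-1}L^n.
\]
\end{proposition}
\begin{proof}
Let $Z=\Pbb(X)\times U$ and $Y=\Pbb(X)$, which are compact by the first fact above. Let $\Gamma_M$ consist of all pairs $((\muhat[\vec x],u),\muhat[f_M(\vec x,u)])$ with $\vec x\in X^M$ and $u\in U$. Then (A) is \eqref{eq:lipW} and (B) follows from the second fact, so Proposition~\ref{prop:metric} gives the first claim.

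For the second claim, put $\Delta_n=\dkm(\muhat[\vec x(n)],\mu(n))$, and let $u(n)$ be the input at time $n$. Comparing both successor states with $f(\muhat[\vec x(n)],u(n))$ shows that $\Delta_{n+1}\le e_\ell+L\Delta_n$. As $\Delta_0=0$, the bound follows by induction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the MFL existence theorem of Fiedler, Herty and Trimpe, under their hypotheses and with their Lipschitz constant. Taking limits of distances to graphs reduces the theorem to the scalar Arzel\`a--Ascoli theorem and to approximation by empirical measures. The inner product enters only in this approximation step. As a consequence, subsequential MFLs also exist for uniformly Lipschitz feedback maps into arbitrary compact metric spaces, and for systems with compact state and input spaces that are uniformly Lipschitz in the Wasserstein distance.

\end{document}
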